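# A Square Oscillation Inequality for Randomly Tilted Implicit Extragradient Nets in $\mathbb R^d$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The implicit extragradient net for a hierarchical variational inequality converges when the upper level is governed by a contraction $f$, but it can diverge when $f$ is only nonexpansive. We show that a random tilt $f+v$ restores convergence in a uniform, quantitative form. On a compact convex subset of $\mathbb R^d$, the expected squared oscillations of the net over any prescribed consecutive parameter intervals have a finite sum. The bound depends neither on the intervals nor on the lower-level operator, and no error bound is assumed. The same inequality holds for the Tikhonov net with any continuous monotone lower level and any monotone Lipschitz upper level. If the upper level is strongly monotone, almost every tilted net also has finite $q$-variation for every $q>2$. Examples show that the exponent $2$ is optimal and that both the tilt and the finite dimension are needed.

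## 1. Introduction

Given a closed convex set $C$ and a mapping $A$, the variational inequality asks for a point $u\in C$ with

$$\langle Au,y-u\rangle\ge 0,\quad \forall y\in C. \tag{1.1}$$

We write $\mathrm{VI}(C,A)$ for its solution set. For monotone Lipschitz $A$, a solution can be computed by Korpelevich's extragradient method [1]. When there are many solutions, a second monotone mapping $F$ may be used to choose among them. This gives the hierarchical variational inequality

$$\text{find } z\in\Omega:=\mathrm{VI}(C,A)\ \text{ such that }\ \langle Fz,y-z\rangle\ge0,\quad\forall y\in\Omega. \tag{1.2}$$

Yao and Liou [2] introduced an implicit extragradient net for (1.2). They proved its strong convergence when $A$ is inverse strongly monotone and $F=I-f$ with $f$ a contraction. Their theorem leaves two questions.

The first concerns nonexpansive $f$, or merely monotone $F$. This is the hierarchical fixed point problem of Moudafi and Maingé [3] and Xu [4], and it includes smooth convex minimization over $\Omega$. Recent work gives rates for gap functions [5], and convergence of trajectories under an Attouch–Czarnecki condition on the lower level [6].

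The second question is how much the net can move before it settles. No rate of convergence is uniform in $A$, because $A$ can be multiplied by a small constant. For $F=I-u$, however, the Tikhonov net $x_t\in \mathrm{VI}(C,A+tF)$ satisfies

$$\sum_i\|x_{t_i}-x_{t_{i-1}}\|^2\le \operatorname{dist}(u,\Omega)^2,\qquad t_0>t_1>\cdots>0. \tag{1.3}$$

The argument goes back to Halpern [7] and underlies Kohlenbach's rate of metastability [8]. For contractions $f$, more complicated rates of metastability are given in [9, 10]. For nested Galerkin solutions of strongly monotone Lipschitz equations, Feischl and Niederkofler [11] bound the sum of $N$ squared increments by $O(N^{1-\delta})$. These results do not cover a merely monotone $F$.

In this paper we treat both questions together, for compact $C\subset\mathbb R^d$. We replace $F$ by $F-v$, where $v$ is uniformly distributed in a ball of any positive radius. It is classical that the tilted problem has a unique solution for almost every $v$ [12], but this gives no estimate. Our main result, Theorem 3.2, shows that an inequality of the form (1.3) holds in the mean for *every* monotone Lipschitz $F$, uniformly in $A$. Each increment may even be replaced by the oscillation of the net over the whole parameter interval, as in the oscillation inequalities of ergodic theory [13]. To our knowledge, no bound of this kind was known for monotone upper levels.

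The key step is a four-point inequality for resolvents, proved in Lemma 2.4. We also use Minty's parametrization [14] and a localized Fitzpatrick function [15]. The Jacobian argument in Lemma 2.5 is inspired by displacement interpolation [16], and Lemma 2.6 by the slicing estimate for gradients of convex functions in [17]. Our examples are in the spirit of the badly behaved paths in [18, 19].

## 2. Preliminaries

Throughout, $C\subset\mathbb R^d$ is compact and convex with diameter $D>0$. We write $B_R$ for the closed ball of radius $R$ about $0$, and $|E|$ for Lebesgue measure. The symbol $c_d$ denotes constants depending only on $d$. The metric projection and the normal cone are $P_C$ and $N_C$.

A mapping $G$ is *monotone* if $\langle Gx-Gy,x-y\rangle\ge0$ for all $x,y$. It is *$\mu$-strongly monotone* if this product is at least $\mu\|x-y\|^2$. It is *$\alpha$-inverse strongly monotone* if the product is at least $\alpha\|Gx-Gy\|^2$. In the last case $I-\lambda G$ is nonexpansive for $0<\lambda\le 2\alpha$.

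Let $G$ be continuous and monotone on a nonempty compact convex set $K$. The following facts are standard [20].

(i) $\mathrm{VI}(K,G)$ is nonempty, compact and convex. It is a singleton if $G$ is strongly monotone.

(ii) $x\in \mathrm{VI}(K,G)\iff x=P_K(x-Gx)\iff 0\in Gx+N_Kx$.

(iii) The map $v\mapsto \mathrm{VI}(K,G-v)$ has closed graph. If $z,z'$ belong to its values at $v,v'$, then $\langle v-v',z-z'\rangle\ge\langle Gz-Gz',z-z'\rangle$.

(iv) If $Ja$ denotes the point of $\mathrm{VI}(K,G+I-a)$, then $J$, $I-J$ and $2J-I$ are nonexpansive.

**Lemma 2.1** (area formula, see [21]). *If $\Phi:\mathbb R^d\to\mathbb R^d$ is Lipschitz, and $E$ and $h\ge0$ are measurable, then*

$$\int_E h\,|\det D\Phi|=\int_{\mathbb R^d}\sum_{x\in E,\ \Phi(x)=y}h(x)\,dy .$$

**Lemma 2.2** (Markov's inequality, see [22]). *A real polynomial $p$ of degree at most $d$ satisfies $\max_{[0,1]}|p'|\le 2d^2\max_{[0,1]}|p|$. Consequently $|p|\ge|p(0)|/2$ on some subinterval of $[0,1]$ of length $1/(4d^2)$.*

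Now let $A:C\to\mathbb R^d$ be continuous and monotone, and put $\mathcal A=A+N_C$. For $\theta\in\mathbb R$, let $J_\theta a$ be the point of $\mathrm{VI}(C,e^\theta A+I-a)$. Set

$$r_\theta=I-J_\theta,\qquad Q_\theta=2J_\theta-I,\qquad \Pi_\theta(a)=\|r_\theta a\|^2 .$$

Thus $e^{-\theta}r_\theta a\in\mathcal A(J_\theta a)$. We measure the failure of monotonicity between two parameter values by

$$\Gamma_{\theta,\theta'}(a,b)=-\langle r_\theta a-r_{\theta'}b,\,J_\theta a-J_{\theta'}b\rangle=\tfrac14\big(\|Q_\theta a-Q_{\theta'}b\|^2-\|a-b\|^2\big). \tag{2.1}$$

Since $C$ is compact, $\Pi$ and $\Gamma$ are bounded on bounded sets, uniformly in the parameters.

**Lemma 2.3.** *For $\theta>\theta'$ and $a,b\in\mathbb R^d$,*

$$\coth\Big(\frac{\theta-\theta'}2\Big)\,\Gamma_{\theta,\theta'}(a,b)\le \Pi_\theta(a)-\Pi_{\theta'}(b)-\langle r_\theta a+r_{\theta'}b,\,a-b\rangle. \tag{2.2}$$

*In particular, $J_\theta a$ is locally Lipschitz in $(\theta,a)$, and*

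$$\|J_\theta a-J_{\theta'}a\|^2\le\Pi_\theta(a)-\Pi_{\theta'}(a). \tag{2.3}$$

*Proof.* Write $(z,r,t)=(J_\theta a,r_\theta a,e^{-\theta})$ and $(z',r',t')=(J_{\theta'}b,r_{\theta'}b,e^{-\theta'})$. Monotonicity of $\mathcal A$ gives

$$0\le2\langle tr-t'r',z-z'\rangle=(t+t')\langle r-r',z-z'\rangle-(t'-t)\langle r+r',z-z'\rangle .$$

Divide by $t'-t$ and substitute $z-z'=a-b-(r-r')$ in the last term. This gives (2.2).

For $a=b$ we have $\Gamma_{\theta,\theta'}(a,a)=\|z-z'\|^2$, and (2.3) follows. In this case (2.2) also yields $\|z-z'\|\le\tanh\big(\frac{\theta-\theta'}2\big)\|r+r'\|$, which proves the Lipschitz property. □

For $\sigma<\tau$ define the nonnegative continuous function

$$\eta_{\sigma,\tau}(u)=\sum_{n\ge1}2^{-n}\big(\Pi_{\tau+3n}(u)-\Pi_{\sigma-3n}(u)\big). \tag{2.4}$$

**Lemma 2.4.** *Let $a,b\in\mathbb R^d$ and $u_s=(1-s)a+sb$. For every interval $S\subset[0,1]$,*

$$|S|^2\,\Gamma_{\tau,\sigma}(a,b)\le16\int_S\eta_{\sigma,\tau}(u_s)\,ds. \tag{2.5}$$

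*Proof.* Put $\Delta_n=\Pi_{\tau+3n}-\Pi_{\sigma-3n}$. Let $G_n(a,b)$ be the supremum of the positive part of $\Gamma_{\theta,\theta'}(a,b)$ over $\theta,\theta'\in[\sigma-3n,\tau+3n]$. With $m=(a+b)/2$, we first show that

$$G_n(a,b)\le2\Delta_{n+1}(m)+\tfrac14\big(G_{n+1}(a,m)+G_{n+1}(m,b)\big). \tag{2.6}$$

Take such $\theta,\theta'$ with $g:=\Gamma_{\theta,\theta'}(a,b)>0$. Put $\theta_+=\tau+3n+3$ and $\theta_-=\sigma-3n-3$, and let

$$g_1=\Gamma_{\theta_+,\theta}(m,a),\quad g_2=\Gamma_{\theta_+,\theta'}(m,b),\quad g_3=\Gamma_{\theta,\theta_-}(a,m),\quad g_4=\Gamma_{\theta',\theta_-}(b,m).$$

Write $r_a=r_\theta a$, $r_b=r_{\theta'}b$, $r_\pm=r_{\theta_\pm}m$ and $k=m-a=b-m$. Since $\coth(3/2)<9/8$, inequality (2.2) provides $\varepsilon_j\in[0,1/8]$ such that

$$\begin{aligned}
(1+\varepsilon_1)g_1&\le\|r_+\|^2-\|r_a\|^2-\langle r_++r_a,k\rangle,\\
(1+\varepsilon_2)g_2&\le\|r_+\|^2-\|r_b\|^2+\langle r_++r_b,k\rangle,\\
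(1+\varepsilon_3)g_3&\le\|r_a\|^2-\|r_-\|^2+\langle r_a+r_-,k\rangle,\\
(1+\varepsilon_4)g_4&\le\|r_b\|^2-\|r_-\|^2-\langle r_b+r_-,k\rangle.
\end{aligned}$$

The right-hand sides add up to exactly $2\Delta_{n+1}(m)$.

By (2.1) and the inequality $\|x\|^2+\|y\|^2\ge\frac12\|x+y\|^2$, we have $g_1+g_2\ge g/2$ and $g_3+g_4\ge g/2$. In each pair, therefore, at most one term is negative, and its absolute value is at most the other term. That other term is at most $H:=G_{n+1}(a,m)+G_{n+1}(m,b)$. Hence the left-hand sides add up to at least $g-H/4$. This proves (2.6).

Iterate (2.6). After $n$ steps the remainder is $O(2^n4^{-n})$, so

$$G_0(a,b)\le2\sum_{n\ge1}4^{1-n}\sum_{\substack{0<j<2^n\\ j\text{ odd}}}\Delta_n(u_{j2^{-n}}). \tag{2.7}$$

To prove (2.5), we may assume $\Gamma_{\tau,\sigma}(a,b)>0$. Then $\|Q_\tau a-Q_\sigma b\|=\|a-b\|+\delta$ with $\delta>0$. Let $S=[s_0,s_0+2\ell]$ and $s\in[s_0,s_0+\ell]$. Since $Q_\tau$ and $Q_\sigma$ are nonexpansive,

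$$\|Q_\tau u_s-Q_\sigma u_{s+\ell}\|\ge\ell\|a-b\|+\delta .$$

It follows that

$$\Gamma_{\tau,\sigma}(u_s,u_{s+\ell})\ge\tfrac14\delta\,(2\ell\|a-b\|+\delta)\ge\ell\,\Gamma_{\tau,\sigma}(a,b).$$

Apply (2.7) to the pair $(u_s,u_{s+\ell})$ and integrate over $s\in[s_0,s_0+\ell]$. The inner sum has $2^{n-1}$ terms, so

$$\ell^2\,\Gamma_{\tau,\sigma}(a,b)\le4\sum_{n\ge1}2^{-n}\int_S\Delta_n(u_s)\,ds .$$

This is (2.5). □

**Lemma 2.5.** *Let $U$ be a closed ball and $\gamma_{\sigma,\tau}(a)=\max_{b\in U}\Gamma_{\tau,\sigma}(a,b)$ for $a\in U$. Then $\gamma_{\sigma,\tau}$ is continuous and nonnegative, and*

$$\int_U\gamma_{\sigma,\tau}\le512\,d^4\int_U\eta_{\sigma,\tau}. \tag{2.8}$$

*Proof.* Continuity is clear, and the choice $b=a$ gives nonnegativity. Fix $\kappa>0$ and put

$$\gamma^\kappa(a)=\max_{b\in U}\Big[\Gamma_{\tau,\sigma}(a,b)-\frac\kappa4\|a-b\|^2\Big]\ge0 .$$

Let $\Sigma\subset U\times U$ be the compact set of pairs $(a,b)$ for which $b$ attains this maximum. For $(a,b),(a',b')\in\Sigma$, compare $b$ with $b'$ at $a$ and at $a'$, and add the two inequalities. By (2.1),

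$$(1+\kappa)\langle a-a',b-b'\rangle\ge\langle Q_\tau a-Q_\tau a',Q_\sigma b-Q_\sigma b'\rangle\ge-\|a-a'\|\,\|b-b'\|.$$

Hence, for $0\le s\le1$,

$$\|(1-s)(a-a')+s(b-b')\|^2\ge\frac{\kappa}{1+\kappa}\big((1-s)^2\|a-a'\|^2+s^2\|b-b'\|^2\big). \tag{2.9}$$

Let $E$ be the set of midpoints of pairs in $\Sigma$. By (2.9) with $s=1/2$, each $m\in E$ determines its pair $(a(m),b(m))$, and the dependence is Lipschitz. Extend $a(\cdot)$ and $b(\cdot)$ to Lipschitz maps on $\mathbb R^d$, and put $\Phi_s=(1-s)a+sb$. Then $\Phi_0(E)=U$. For $0<s<1$, (2.9) shows that $\Phi_s$ maps $E$ injectively into $U$. Lemma 2.1 gives

$$\int_U\gamma^\kappa\le\int_E\gamma^\kappa(a(m))\,|\det D\Phi_0|\,dm,\qquad \int_E\eta_{\sigma,\tau}(\Phi_s)\,|\det D\Phi_s|\,dm\le\int_U\eta_{\sigma,\tau}. \tag{2.10}$$

For almost every $m\in E$, the function $s\mapsto\det D\Phi_s(m)$ is a polynomial of degree at most $d$. Apply Lemma 2.4 to the pair $(a(m),b(m))$, on the interval supplied by Lemma 2.2. Since $\gamma^\kappa(a(m))\le\Gamma_{\tau,\sigma}(a(m),b(m))$, we get

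$$\int_0^1\eta_{\sigma,\tau}(\Phi_s(m))\,|\det D\Phi_s(m)|\,ds\ge\frac{\gamma^\kappa(a(m))\,|\det D\Phi_0(m)|}{512\,d^4}.$$

Integrate over $E$ and use (2.10). Finally, $\gamma^\kappa\to\gamma_{\sigma,\tau}$ uniformly as $\kappa\to0$. □

The last lemma turns approximate monotonicity into closeness in the mean.

**Lemma 2.6.** *Suppose $0\in C$. Let $F:C\to\mathbb R^d$ be monotone and nonexpansive with $\|F\|\le M$. Let $R>0$, $\beta=D+R+M$ and $U=B_{2\beta}$. Let $G$ be continuous and monotone on a nonempty closed convex set $K\subset C$. With $J$ as in* (iv), *put*

$$Va=a-Ja+FJa,\qquad Z(v)=\mathrm{VI}(K,G+F-v).$$

*Let $\gamma:U\to[0,\infty)$ be continuous. Let $W\subset B_R\times C$ be a compact set that projects onto $B_R$ and satisfies*

$$\langle v-Va,x-Ja\rangle\ge-\gamma(a),\qquad\forall (v,x)\in W,\ a\in U. \tag{2.11}$$

*Then $\omega(v)=\max\{\|x-z\|:(v,x)\in W,\ z\in Z(v)\}$ satisfies*

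$$\int_{B_R}\omega^2\le36\,d\,3^d\int_U\gamma. \tag{2.12}$$

*Proof.* Define the semicontinuous functions

$$\zeta(v)=\min\{z_1:z\in Z(v)\},\qquad h(v)=\max\big(\{0\}\cup\{x_1-\zeta(v):(v,x)\in W\}\big)\le D .$$

The function $h$ is associated with the direction $e_1$. Since $\omega^2$ is at most the sum of the squares of the $2d$ functions associated in this way with $\pm e_j$, it suffices to prove $\int h^2\le18\cdot3^d\int_U\gamma$.

The map $\Theta(a)=Va+(Ja)_1e_1$ is $3$-Lipschitz. By Lemma 2.1, the function $g(y)=\sum_{a\in U,\,\Theta(a)=y}\gamma(a)$ satisfies $\int g\le3^d\int_U\gamma$.

Write $v=(s,w)\in\mathbb R\times\mathbb R^{d-1}$. Fix $w$ and suppress it in $Z$, $\zeta$ and $h$. By (iii),

$$s<s',\quad z\in Z(s),\quad z'\in Z(s')\quad\Longrightarrow\quad z_1\le z_1'. \tag{2.13}$$

For $\xi\in\mathbb R$ let

$$S_\xi=\{s:\ h(s)>0,\ \ h(s)/3\le\xi-s-\zeta(s)\le2h(s)/3\}.$$

Take $s\in S_\xi$. The map $s'\mapsto\{s'+z_1':z'\in Z(s')\}$ is upper semicontinuous with compact interval values, so its image of $[s,s+D]$ is an interval. By (2.13), this interval contains $[s+\zeta(s),\,s+\zeta(s)+D]$. Hence there are $s'\in[s,s+D]$ and $z'\in Z(s')$ with $s'+z_1'=\xi$.

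Put $v'=(s',w)$ and $a=z'+v'-Fz'$. Then $a\in U$, $Ja=z'$, $Va=v'$ and $\Theta(a)=(\xi,w)$. Choose $(v,x)\in W$ with $x_1=\zeta(s)+h(s)$. Then $x_1-z_1'\ge x_1+s-\xi\ge h(s)/3$, and (2.11) gives

$$(s'-s)\,h(s)\le3\gamma(a)\le3g(\xi,w). \tag{2.14}$$

Now let $s''\in S_\xi$ with $s''\ge s$. Since $s''+\zeta(s'')<\xi=s'+z_1'$, (2.13) forces $s''\le s'$. Moreover,

$$h(s'')\le3\big(\xi-s''-\zeta(s'')\big)\le3\big(\xi-s-\zeta(s)\big)\le2h(s).$$

Together with (2.14), this gives $\int_{S_\xi\cap[s,\infty)}h\le6g(\xi,w)$. Since $s\in S_\xi$ was arbitrary, $\int_{S_\xi}h\le6g(\xi,w)$.

For fixed $s$, the set $\{\xi:s\in S_\xi\}$ has length $h(s)/3$. Therefore

$$\int h(s)^2\,ds=3\int\!\!\int_{S_\xi}h(s)\,ds\,d\xi\le18\int g(\xi,w)\,d\xi .$$

Integration in $w$ finishes the proof. □

## 3. Main Results

We now define the tilted nets. For $v=0$ and a contraction $f$, the first one is the net of [2].

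*Algorithm 1.* Let $A:C\to\mathbb R^d$ be $\alpha$-inverse strongly monotone, let $0<\lambda<2\alpha$, and let $f:C\to\mathbb R^d$ be nonexpansive. For $v\in\mathbb R^d$ and $t\in(0,1)$, take any solution of

$$\begin{aligned}y_t&=P_C\big[t(f(x_t)+v)+(1-t)(x_t-\lambda Ax_t)\big],\\ x_t&=P_C[y_t-\lambda Ay_t].\end{aligned} \tag{3.1}$$

The tilt is admissible because, as in [2], $f$ need not map $C$ into itself.

*Algorithm 2.* Let $A:C\to\mathbb R^d$ be continuous and monotone. Let $F:C\to\mathbb R^d$ be monotone and $L$-Lipschitz, where $L>0$. For $v\in\mathbb R^d$ and $t>0$, take any point of

$$X_t(v)=\mathrm{VI}\big(C,\,A+t(F-v)\big). \tag{3.2}$$

We also write $X_0(v)=\mathrm{VI}(\Omega,F-v)$ for the solution set of the tilted problem (1.2).

*Remark 3.1.* (1) The sets (3.2) are nonempty by (i), and $x\in X_t(v)$ means $t(v-Fx)\in\mathcal Ax$. Since $0\in\mathcal Ay$ for $y\in\Omega$, we have

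$$\langle v-Fx,x-y\rangle\ge0,\qquad x\in X_t(v),\ y\in\Omega . \tag{3.3}$$

This also holds for $t=0$. Limits of points of $X_t(v)$, as $t\to0$ with $v$ bounded, lie in $\Omega$. Hence $\{(t,v,x):t\ge0,\ x\in X_t(v)\}$ is closed.

(2) Algorithm 1 reduces to Algorithm 2, and in particular it is well defined. Put

$$T=P_C(I-\lambda A),\qquad \tilde A=I-(I-\lambda A)T,\qquad\tilde F=I-f\circ T .$$

Both $\tilde A$ and $\tilde F$ are monotone and $2$-Lipschitz. By (ii), (3.1) says exactly that

$$y_t\in \mathrm{VI}\Big(C,\ \tilde A+\frac t{1-t}(\tilde F-v)\Big),\qquad x_t=Ty_t. \tag{3.4}$$

The set $\mathrm{VI}(C,\tilde A)$ consists of the fixed points of $T^2$. If $x=Ty$ and $y=Tx$, adding the two projection inequalities gives

$$2\|x-y\|^2\le\lambda\langle Ax-Ay,x-y\rangle\le(\lambda/\alpha)\|x-y\|^2,$$

so $x=y$. Thus $\mathrm{VI}(C,\tilde A)=\Omega$, and $\tilde F=I-f$ on $\Omega$.

Fix $R>0$, and let $\mathbb E$ denote the average over $v\in B_R$. For Algorithm 2, choose $M\ge\max_C\|F\|$ and put

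$$\beta=D+\frac{R+M}{L},\qquad\Lambda=\beta^2\Big(\frac{L\beta}{R}\Big)^d,\qquad \operatorname{osc}(v;s,t)=\operatorname{diam}\bigcup_{s\le t'\le t}X_{t'}(v). \tag{3.5}$$

The constant $\Lambda$ does not involve $A$. By Remark 3.1(1), the oscillation is upper semicontinuous in $v$, hence measurable.

**Theorem 3.2.** *Let $C\subset\mathbb R^d$ be compact and convex, $A$ continuous and monotone, and $F$ monotone and $L$-Lipschitz. For every sequence $t_0>t_1>\cdots>0$ not depending on $v$,*

$$\sum_{i\ge1}\mathbb E\,\operatorname{osc}(v;t_i,t_{i-1})^2\le c_d\,\Lambda. \tag{3.6}$$

*Moreover, $\delta(t)=\max\{\operatorname{dist}(x,\Omega):x\in X_s(v),\ 0\le s\le t,\ v\in B_R\}$ tends to $0$ with $t$, and*

$$\mathbb E\,\operatorname{osc}(v;0,t)^2\le c_d\,\Lambda\,\delta(t)/\beta. \tag{3.7}$$

*In particular, for almost every $v$ the set $X_0(v)$ is a single point, and every selection of $X_t(v)$ converges to it as $t\to0^+$.*

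*Proof.* Translating $C$ and replacing $(F,v,R,M,t)$ by $(F/L,v/L,R/L,M/L,Lt)$, we may assume $0\in C$ and $L=1$. Put $U=B_{2\beta}$. Then $\Pi_\theta\le9\beta^2$ on $U$. Let

$$\theta_i=\log(1/t_i),\qquad w_i=\min\{1,\theta_i-\theta_{i-1}\}.$$

We first estimate a single interval. Fix $i$, and put $\tau=\theta_i$ and $\sigma=\theta_{i-1}-1$. Let $W$ be the compact set of pairs $(v,x)$ with $v\in B_R$ and $x\in X_t(v)$ for some $t\in[t_i,t_{i-1}]$.

For such a pair, $y=t(v-Fx)$ belongs to $\mathcal Ax$. The point $b=x+e^\sigma y$ lies in $U$, because $e^\sigma t\le1$. It satisfies $J_\sigma b=x$. Given $a\in U$, consider the affine function

$$\psi(p)=\langle r_\tau a-py,\ x-J_\tau a\rangle,\qquad p\in\mathbb R .$$

Monotonicity of $\mathcal A$ gives $\psi(e^\tau)\le0$. Also $\psi(e^\sigma)=\Gamma_{\tau,\sigma}(a,b)\le\gamma_{\sigma,\tau}(a)$. Interpolating between these values,

$$\psi(1/t)\le\frac{e^\tau-1/t}{e^\tau-e^\sigma}\,\gamma_{\sigma,\tau}(a)\le\frac{1-e^{\theta_{i-1}-\theta_i}}{1-e^{-1}}\,\gamma_{\sigma,\tau}(a)\le2w_i\,\gamma_{\sigma,\tau}(a).$$

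With $Va=r_\tau a+FJ_\tau a$, monotonicity of $F$ now gives

$$\langle v-Va,x-J_\tau a\rangle=-\psi(1/t)+\langle Fx-FJ_\tau a,x-J_\tau a\rangle\ge-2w_i\,\gamma_{\sigma,\tau}(a).$$

So Lemma 2.6 applies with $K=C$ and $G=e^\tau A$. Since $\operatorname{osc}(v;t_i,t_{i-1})\le2\omega(v)$, that lemma and Lemma 2.5 yield

$$\int_{B_R}\operatorname{osc}(v;t_i,t_{i-1})^2\,dv\le c_d\,w_i\int_U\eta_{\theta_{i-1}-1,\,\theta_i}. \tag{3.8}$$

Next we sum over $i$. A number $\theta$ lies in $[\theta_{i-1}-1-3n,\ \theta_i+3n]$ exactly when $[\theta_{i-1},\theta_i]$ meets $[\theta-3n,\ \theta+3n+1]$. All but two of these intervals $[\theta_{i-1},\theta_i]$ are contained in the latter one. Their weights $w_i$ therefore add up to at most $6n+3$. Since $\theta\mapsto\Pi_\theta(u)$ is nondecreasing, for $u\in U$ we obtain

$$\sum_iw_i\,\eta_{\theta_{i-1}-1,\,\theta_i}(u)\le\sum_{n\ge1}2^{-n}(6n+3)\int_{\mathbb R}\partial_\theta\Pi_\theta(u)\,d\theta\le135\,\beta^2 .$$

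Summing (3.8) and dividing by $|B_R|$ proves (3.6).

It remains to prove (3.7). Compactness and Remark 3.1(1) give $\delta(t)\to0$. Let $x\in X_s(v)$ with $0\le s\le t$ and $v\in B_R$. Let $a\in U$ and $z=P_\Omega a$. By (3.3), $\langle v-Fx,x-z\rangle\ge0$. Also,

$$\langle a-z,x-z\rangle\le\langle a-z,x-P_\Omega x\rangle\le3\beta\,\delta(t).$$

Using monotonicity of $F$ again, we obtain (2.11) with $K=\Omega$, $G=0$ and $\gamma\equiv3\beta\delta(t)$. Lemma 2.6 gives (3.7). Since $\operatorname{osc}(v;0,t)$ is monotone in $t$, it tends to $0$ for almost every $v$. □

For a strongly monotone upper level, we can also count jumps at times that depend on $v$. In this case $X_t(v)$ is a single point $x_t(v)$. Let $N_\varepsilon(v)$ be the supremum of the number of nonoverlapping intervals $[s,t]\subset(0,\infty)$ with $\|x_s(v)-x_t(v)\|>\varepsilon$. It is lower semicontinuous in $v$. A net has *finite $q$-variation* if $\sum_i\|x_{t_i}-x_{t_{i-1}}\|^q$ is bounded over all decreasing sequences $(t_i)$.

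**Theorem 3.3.** *In Theorem 3.2, suppose in addition that $F$ is $\mu$-strongly monotone. Then*

$$\mathbb E\,N_\varepsilon\le c_d\,\Lambda\Big(\frac{L}{\mu\varepsilon}\Big)^2,\qquad\varepsilon>0. \tag{3.9}$$

*For almost every $v$, the net has finite $q$-variation for every $q>2$.*

*Proof.* Normalize as before, so that $\mu\le1$. We may assume $\varepsilon\le D$. Put $\kappa=\mu\varepsilon/12$ and $V_\theta a=a-J_\theta a+FJ_\theta a$. Then $J_\theta a=x_{e^{-\theta}}(V_\theta a)$.

Suppose that $v\in B_R$, $\sigma<\tau$, and that $x=x_{e^{-\sigma}}(v)$ and $x'=x_{e^{-\tau}}(v)$ satisfy $\|x-x'\|>\varepsilon$. The point $u=x+v-Fx\in B_\beta$ has $J_\sigma u=x$ and $V_\sigma u=v$. By (iii),

$$\|x'-J_\tau u\|\le\mu^{-1}\|v-V_\tau u\|\le2\mu^{-1}\|J_\tau u-x\|.$$

Hence $\|J_\tau u-J_\sigma u\|>\mu\varepsilon/3=4\kappa$.

If $\|a-u\|\le\kappa$, then $a\in U$ and $\|J_\tau a-J_\sigma a\|>2\kappa$. Let $\theta_a\in(\sigma,\tau)$ be the first time at which $\|J_\theta a-J_\sigma a\|=2\kappa$. On $[\sigma,\theta_a]$ we have $\|J_\theta a-x\|\le3\kappa$, and so $\|V_\theta a-v\|\le7\kappa$. On the same interval $\Pi_\theta(a)$ increases by at least $4\kappa^2$, by (2.3). Summing over nonoverlapping intervals,

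$$4\kappa^2|B_\kappa|\,N_\varepsilon(v)\le\int_U\int_{\mathbb R}\mathbf 1_{\{\|V_\theta a-v\|\le7\kappa\}}\,\partial_\theta\Pi_\theta(a)\,d\theta\,da .$$

The integral of the right-hand side over $v$ is at most $9\beta^2\,7^d|B_\kappa|\,|U|$. This proves (3.9).

Finally, every $q$-variation sum is at most $\sum_{k\ge1}(2^{1-k}D)^qN_{2^{-k}D}(v)$. By (3.9), this has finite mean for $q>2$. □

**Corollary 3.4.** *For Algorithm 1, define $\Lambda$ by* (3.5) *with $L=2$ and $M=D+\max_C\|x-f(x)\|$. Then* (3.6) *holds for the points $x_t$ of* (3.1) *and every prescribed sequence $1>t_0>t_1>\cdots>0$. For almost every $v$, the net converges to the unique point of $\mathrm{VI}(\Omega,I-f-v)$. If $f$ is a $\rho$-contraction, the conclusions of Theorem 3.3 hold with $\mu=1-\rho$.*

*Proof.* Apply the two theorems to $y_t$ in (3.4). The mapping $T$ is nonexpansive and fixes every point of $\Omega$, so the conclusions pass to $x_t=Ty_t$. □

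We now show that the exponent cannot be lowered and that the tilt cannot be omitted. Let $C$ be the unit disc in $\mathbb R^2$, and let $\mathcal M$ be the class of $1$-inverse strongly monotone mappings on $C$, with the uniform norm. Fix a nonexpansive $f$. Call a family of nonempty sets $Y_t(A,v)\subset C$, for $0<t<1$ and $A\in\mathcal M$, a *consistent method* if:

(a) for each $t$, the map $(A,v)\mapsto Y_t(A,v)$ has closed graph;

(b) for each $(A,v)$, all cluster points as $t\to0^+$ belong to $\mathrm{VI}(\mathrm{VI}(C,A),I-f-v)$.

By Remark 3.1, Algorithm 1 with $\lambda=1$ and Algorithm 2 with $F=I-f$ are consistent.

**Theorem 3.5.** (1) *Let $f\equiv(3,0)$. For every consistent method there are $A\in\mathcal M$ and $t_n\downarrow0$ such that, for almost every $v\in B_1$, every choice $x_n\in Y_{t_n}(A,v)$ satisfies*

$$\sum_n\|x_{n+1}-x_n\|^q=\infty,\qquad\forall q\in[1,2).$$

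(2) *Let $f(x)=x+(0,1)$. For every consistent method there are $A\in\mathcal M$ and $t_n\downarrow0$ such that every choice $x_n\in Y_{t_n}(A,0)$ diverges.*

*Proof.* Both parts use the same construction. Let $\nu$ be a finite Borel measure on $B_1$, and let $C\supset K_1\supset K_2\supset\cdots$ be nonempty compact convex sets. Suppose that $\mathrm{VI}(K_n,I-f-v)$ is a single point $z_n(v)$ for each $v$ in the support of $\nu$. We construct $A\in\mathcal M$ and $t_n\downarrow0$ with

$$\int\max_{x\in Y_{t_n}(A,v)}\|x-z_n(v)\|\,d\nu(v)<2^{-n},\qquad n\ge1. \tag{3.10}$$

Given $a_k\in(0,2^{-k-1}]$ for $k\le n$, put $A_n=\sum_{k\le n}a_k(I-P_{K_k})$. This mapping belongs to $\mathcal M$. It is the gradient of $\frac12\sum_{k\le n} a_k\operatorname{dist}(\cdot,K_k)^2$, so $\mathrm{VI}(C,A_n)=K_n$.

Set $t_0=1$. By (b) and dominated convergence, there is $t_n<t_{n-1}/2$ for which the $n$th inequality in (3.10) holds with $A_n$ in place of $A$. By (a) and the reverse Fatou lemma, it persists for all $A\in\mathcal M$ within some distance $\kappa_n>0$ of $A_n$. Continue inductively, choosing

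$$a_k\le2^{-k-1}\min\{1,\kappa_1,\dots,\kappa_{k-1}\}.$$

Then $A=\lim A_n$ is within $\kappa_n$ of $A_n$ for every $n$, and (3.10) follows. In particular, $\sum_n\|x_n-z_n(v)\|<\infty$ for $\nu$-almost every $v$. It therefore suffices to prove both assertions for $z_n(v)$.

(1) Let $\nu$ be Lebesgue measure. Here $z_n(v)=P_{K_n}u$, where $u=(3,0)+v$ has norm at least $2$. Put

$$m_n=\lceil10\sqrt n\,\log(n+2)\rceil,\qquad R_1=1,\qquad R_{n+1}=R_n\cos(\pi/m_n).$$

Since $\sum m_n^{-2}<\infty$, the radii decrease to a limit $R_\infty>0$. Let $K_{2n-1}=B_{R_n}$, and let $K_{2n}$ be a regular $m_n$-gon inscribed in this disc. These sets are nested.

Let $H_n$ be the set of angles whose distance $\varphi$ from the nearest vertex angle of $K_{2n}$ lies in $[\pi/(4m_n),\pi/(2m_n)]$. Suppose $\arg u\in H_n$, and let $p$ be that vertex. Since $\|u-p\|\ge\|p\|$, the angle between $u-p$ and $p$ is at most $2\varphi\le\pi/m_n$. Hence $P_{K_{2n}}u=p$, and

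$$\|z_{2n}(v)-z_{2n-1}(v)\|=2R_n\sin(\varphi/2)\ge R_\infty/(2m_n).$$

The set $H_n$ has period $2\pi/m_n$ and density $1/4$. Thus $|E\cap H_n|\to|E|/4$ for every measurable set $E$ of angles. If $\sum_nm_n^{-q}\mathbf 1_{H_n}$ is bounded on $E$, integration gives $\sum_n m_n^{-q}|E\cap H_n|<\infty$. For $q<2$ this forces $|E|=0$. So the series diverges at almost every angle. Letting $q$ increase to $2$ along a sequence proves (1).

(2) Let $\nu$ be the unit mass at $0$. Put $p_k=((-1)^k/2,\,2^{-k})$, and let $K_n$ be the closed convex hull of $\{p_k:k\ge n\}$. Then $z_n(0)$ is the unique highest point $p_n$ of $K_n$, and this sequence diverges. □

*Remark 3.6.* (1) Theorem 3.2 gives a rate of metastability in the mean. Let $g$ be any function with $0<g(t)<t$, and put $t_i=g(t_{i-1})$. Then $\mathbb E\operatorname{osc}(v;g(t_i),t_i)^2<\varepsilon^2$ for all but at most $c_d\Lambda/\varepsilon^2$ indices $i$. This is the same order in $\varepsilon$ that (1.3) gives for the minimum-norm problem.

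(2) A point $z\in X_0(v)$ with $v\in B_R$ solves the lower level exactly. It also satisfies $\langle Fz,y-z\rangle\ge-RD$ for all $y\in\Omega$. So a small $R$ gives an accurate solution of (1.2), at the price of the factor $R^{-d}$ in $\Lambda$. We do not claim that the dependence on $R$ or $d$ is optimal.

(3) The problems (3.2) need not be solved exactly. Suppose that $\bar x_n(v)\in C$ is continuous in $v$ and that

$$\langle t_n^{-1}Ay+Fy-v,\ \bar x_n(v)-y\rangle\le\varepsilon_n,\qquad\forall y\in C .$$

In the normalization $0\in C$, $L=1$, condition (2.11) then holds with $K=C$, $G=A/t_n$ and $\gamma\equiv\varepsilon_n$. Hence $\mathbb E\operatorname{dist}(\bar x_n(v),X_{t_n}(v))^2\le c_d\Lambda\varepsilon_n/\beta$. For Lipschitz $A$, finitely many averaged extragradient steps produce such points [23]. If $\sum\varepsilon_n\le\beta$, this explicit method satisfies $\sum_n\mathbb E\|\bar x_{n+1}-\bar x_n\|^2\le c_d\Lambda$.

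(4) Finite dimension is needed in Theorem 3.2. Let $C$ be the unit ball of $\ell^2$, $Ae_k=e_k/k$ and $F=0$. If $x_t\in X_t(v)$, then $\langle Ax_t,x_t\rangle\le t\|v\|$, so $x_t\to0$ weakly. If $\|x_t\|<1$, then $Ax_t=tv$. So for every $v$ outside the range of $A$, which is a countable union of compact sets, the net stays on the unit sphere and has no norm limit.

(5) We do not know whether a pathwise bound like (3.9) holds when $F$ is merely monotone.

## References

[1] G. M. Korpelevich, "The extragradient method for finding saddle points and other problems," *Ekonomika i Matematicheskie Metody*, vol. 12, pp. 747–756, 1976.

[2] Y. Yao and Y. C. Liou, "An implicit extragradient method for hierarchical variational inequalities," *Fixed Point Theory and Applications*, vol. 2011, Article ID 697248, 2011.

[3] A. Moudafi and P.-E. Maingé, "Towards viscosity approximations of hierarchical fixed-point problems," *Fixed Point Theory and Applications*, vol. 2006, Article ID 95453, 2006.

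[4] H.-K. Xu, "Viscosity method for hierarchical fixed point approach to variational inequalities," *Taiwanese Journal of Mathematics*, vol. 14, pp. 463–478, 2010.

[5] P. Dvurechensky, M. Marschner, S. Shtern, and M. Staudigl, "Extragradient methods with complexity guarantees for hierarchical variational inequalities," arXiv:2512.20791, 2025.

[6] R. I. Boţ, E. Chenchene, and D. A. Hulett, "Regularized extragradient method for structured bilevel optimization in continuous and discrete time," arXiv:2608.29181, 2026.

[7] B. Halpern, "Fixed points of nonexpanding maps," *Bulletin of the American Mathematical Society*, vol. 73, pp. 957–961, 1967.

[8] U. Kohlenbach, "On quantitative versions of theorems due to F. E. Browder and R. Wittmann," *Advances in Mathematics*, vol. 226, pp. 2764–2795, 2011.

[9] D. Körnlein, "Quantitative strong convergence for the hybrid steepest descent method," arXiv:1610.00517, 2016.

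[10] U. Kohlenbach and P. Pinto, "Quantitative translations for viscosity approximation methods in hyperbolic spaces," arXiv:2102.03981, 2021.

[11] M. Feischl and D. Niederkofler, "Quasi-orthogonality is a geometric property," arXiv:2611.25919, 2026.

[12] E. H. Zarantonello, "Dense single-valuedness of monotone operators," *Israel Journal of Mathematics*, vol. 15, pp. 158–166, 1973.

[13] R. L. Jones, R. Kaufman, J. M. Rosenblatt, and M. Wierdl, "Oscillation in ergodic theory," *Ergodic Theory and Dynamical Systems*, vol. 18, pp. 889–935, 1998.

[14] G. J. Minty, "Monotone (nonlinear) operators in Hilbert space," *Duke Mathematical Journal*, vol. 29, pp. 341–346, 1962.

[15] S. Fitzpatrick, "Representing monotone operators by convex functions," *Proceedings of the Centre for Mathematical Analysis, Australian National University*, vol. 20, pp. 59–65, 1988.

[16] R. J. McCann, "A convexity principle for interacting gases," *Advances in Mathematics*, vol. 128, pp. 153–179, 1997.

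[17] F. Chazal, D. Cohen-Steiner, and Q. Mérigot, "Boundary measures for geometric inference," *Foundations of Computational Mathematics*, vol. 10, pp. 221–240, 2010.

[18] J. C. Gilbert, C. C. Gonzaga, and E. Karas, "Examples of ill-behaved central paths in convex optimization," *Mathematical Programming*, vol. 103, pp. 63–94, 2005.

[19] J. Bolte and E. Pauwels, "Curiosities and counterexamples in smooth convex optimization," *Mathematical Programming*, vol. 195, pp. 553–603, 2022.

[20] F. Facchinei and J.-S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*, Springer, 2003.

[21] L. C. Evans and R. F. Gariepy, *Measure Theory and Fine Properties of Functions*, CRC Press, 1992.

[22] P. Borwein and T. Erdélyi, *Polynomials and Polynomial Inequalities*, Springer, 1995.

[23] A. Nemirovski, "Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems," *SIAM Journal on Optimization*, vol. 15, pp. 229–251, 2004.
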